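\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\ex}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Asymptotic Normality for a Test of\\[4pt]
Multivariate Nonlinear Causality}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad
The multivariate nonlinear Granger causality test of Bai et al.\ (2017b) rests on a central limit theorem (CLT) for a difference of two ratios. Their proof quotes Ibragimov's CLT for strongly mixing sequences, passes to four dimensions, and applies the delta method. We give a short proof that quotes no limit theorem for dependent variables. An exact identity reduces the statistic to the mean of one bounded sequence. Two telescoping sums then show that its characteristic function nearly factorizes over adjacent blocks, so that blocks of fixed length, with no gaps between them, suffice. The proof needs only summable mixing coefficients and gives the asymptotic variance as a single series.

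\medskip
\noindent{\bf Keywords:}\quad nonlinear Granger causality, Hiemstra-Jones test, strong mixing, central limit theorem

\section{Introduction}

Granger (1969) proposed to call one time series a cause of another when its past helps to predict the other. Tests built on linear autoregressions can miss nonlinear effects. This led Baek and Brock (1992) and Hiemstra and Jones (1994) to compare conditional probabilities that two stretches of a series stay close. Bai et al.\ (2010) carried the Hiemstra-Jones (HJ) test over to two groups of series.

Diks and Panchenko (2005, 2006) showed that the HJ test can reject far too often. Bai et al.\ (2017a) pointed out that the probabilities being compared depend on the time shift between the two stretches, and they estimated them at each fixed shift. Bai et al.\ (2017b) did the same in the multivariate case. Their main theorem states that the resulting statistic is asymptotically normal under the null hypothesis.

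Both 2017 papers use the Cram\'er-Wold device, a $4\times4$ covariance matrix and the delta method, and leave the dependence to the CLT of Ibragimov (1962). Most of the work lies in that theorem, to which there are several routes. The classical one (Ibragimov and Linnik, 1971, Chapter 18) alternates long and short blocks whose lengths grow with the sample, discards the short blocks, and proves a CLT for the remaining triangular array. The method of Gordin (1969) needs a martingale approximation and the martingale CLT. The short proof of Bolthausen (1982) uses Stein's method, with growing neighbourhoods and estimates for products of four variables. Rio (1995) adapts Lindeberg's replacement method, which requires control of the dependence in each term of a Taylor expansion; see also Neumann and Paparoditis (2008).

The proof given here needs none of these constructions, nor any multivariate limit theorem. It rests on the identity (\ref{identity}) and the inequality (\ref{factor}). The only limit theorems it quotes are L\'evy's continuity theorem and Slutsky's lemma.

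The closest earlier argument is that of Newman (1980) for associated variables. From it we take the plan of factorizing the characteristic function over blocks of fixed length and letting that length grow afterwards. Arab and Oliveira (2017) follow the same plan, assuming a covariance bound for all Lipschitz functions. Our step is to obtain the factorization from strong mixing alone, by telescoping two adjacent blocks in opposite directions. Telescoping inside a covariance is itself familiar, for instance from Rio (1995). We know of no earlier source for this combination, although it is elementary enough to have been noticed before.

Section 2 recalls the test. Section 3 reduces the statistic to one sample mean and states the theorem. Section 4 works out an example, and Section 5 concludes. The proofs are in the Appendix.

\section{The Multivariate Nonlinear Causality Test}

Let $\{(X_t,Y_t),\,t\in\mathbb Z\}$ be strictly stationary, with $X_t\in\mathbb R^{n_1}$ and $Y_t\in\mathbb R^{n_2}$. Fix lead lengths $M_x=(m_{x_i})$, lag lengths $L_x=(L_{x_i})$ and $L_y=(L_{y_i})$, and a threshold $e>0$. The lead vector $X_t^{M_x}$ lists the values $X_{i,t+j}$ with $0\le j<m_{x_i}$, for all $i$. The lag vector $X^{L_x}_{t-L_x}$ lists the values $X_{i,t-j}$ with $1\le j\le L_{x_i}$, and $Y^{L_y}_{t-L_y}$ is formed in the same way. For an integer shift $l\ge1$ and the maximum norm $\|\cdot\|$, put
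\begin{align*}
A_t&=\ind\big\{\|X^{L_x}_{t-L_x}-X^{L_x}_{t+l-L_x}\|<e\big\},\\
B_t&=\ind\big\{\|Y^{L_y}_{t-L_y}-Y^{L_y}_{t+l-L_y}\|<e\big\},\\
D_t&=\ind\big\{\|X^{M_x}_{t}-X^{M_x}_{t+l}\|<e\big\}.
\end{align*}

\begin{definition}\label{def}
There is no strict Granger causality from $\{Y_t\}$ to $\{X_t\}$ if, for every shift $l$,
\[
P(D_t=1\mid A_t=B_t=1)=P(D_t=1\mid A_t=1).
\]
\end{definition}

From now on $l$ is fixed. With their arguments suppressed, the four probabilities of Bai et al.\ (2017b) are
\[
C_1=E(A_tB_tD_t),\quad C_2=E(A_tB_t),\quad C_3=E(A_tD_t),\quad C_4=E(A_t).
\]
Definition \ref{def} presupposes $C_2>0$, and hence $C_4>0$. At the shift $l$ it reads
\begin{equation}\label{null}
H_0:\quad \frac{C_1}{C_2}=\frac{C_3}{C_4}.
\end{equation}

Suppose that the series are observed at times $1,\dots,T$. Let $L_{xy}$ be the largest lag length and $m_x$ the largest lead length, and set $w=L_{xy}+l+m_x-1$ and $n=T-w$. A bar denotes the average over $t=L_{xy}+1,\dots,L_{xy}+n$. The estimators are
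\[
\hat C_1=\overline{ABD},\quad \hat C_2=\overline{AB},\quad \hat C_3=\overline{AD},\quad \hat C_4=\overline{A},
\]
and the test statistic is
\begin{equation}\label{stat}
T_n=\sqrt n\left(\frac{\hat C_1}{\hat C_2}-\frac{\hat C_3}{\hat C_4}\right).
\end{equation}
We set $T_n=0$ if $\hat C_2=0$. The probability of this event will be seen to tend to zero.

\medskip
\noindent{\bf Remark:} Bai et al.\ (2017b) write $<e$ in the probabilities and $\le e$ in the indicators, and treat the former as the means of the latter. This is correct when ties at distance $e$ have probability zero. Our proof uses only that each $C_j$ is the mean of the terms averaged in $\hat C_j$. It therefore covers that case, and it also allows ties if either convention is used throughout.

\section{A Scalar Form of the Test Statistic}

Hypothesis (\ref{null}) says that $B_t$ and $D_t$ are uncorrelated given $A_t=1$. This suggests centring them at their conditional means $b=C_2/C_4$ and $d=C_3/C_4$. Define
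\[
U_t=A_t(B_t-b),\qquad V_t=A_t(D_t-d),\qquad Z_t=U_tV_t.
\]
All three are bounded by $1$ in absolute value. Since $A_t^2=A_t$,
\begin{equation}\label{expand}
Z_t=A_tB_tD_t-d\,A_tB_t-b\,A_tD_t+bd\,A_t.
\end{equation}
We have $EU_t=EV_t=0$ and $EZ_t=C_1-C_2C_3/C_4$. Thus $H_0$ is the statement $EZ_t=0$.

A sample covariance does not change when constants are subtracted from the data. Here $\bar U=\hat C_2-b\hat C_4$ and $\bar V=\hat C_3-d\hat C_4$, so averaging (\ref{expand}) gives
$\bar Z-\bar U\bar V/\hat C_4=\hat C_1-\hat C_2\hat C_3/\hat C_4$. Whenever $\hat C_2>0$, we therefore have the exact identity
\begin{equation}\label{identity}
T_n=\frac{\sqrt n\,\bar Z}{\hat C_2}-\frac{\sqrt n\,\bar U\,\bar V}{\hat C_2\hat C_4}.
\end{equation}
The second term contains a product of two centred means and will be negligible.

Let $\alpha(k)$ denote the strong mixing coefficients of $\{(X_t,Y_t)\}$, as in Definition A1 of the Appendix.

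\begin{theorem}\label{main}
Let $\{(X_t,Y_t)\}$ be strictly stationary with $\sum_{k\ge1}\alpha(k)<\infty$. Fix $l,L_x,L_y,M_x$ and $e>0$. Under $H_0$, and in particular when there is no strict Granger causality from $\{Y_t\}$ to $\{X_t\}$,
\begin{equation}\label{limit}
T_n\dto N(0,\sigma^2),\qquad
\sigma^2=\frac1{C_2^2}\sum_{k=-\infty}^{\infty}E(Z_0Z_k).
\end{equation}
The series converges absolutely, and $N(0,0)$ means the point mass at zero.
\end{theorem}

This contains Theorem 3.1 of Bai et al.\ (2017b). They assume $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$, which implies our condition because $\alpha(k)\le1$. Their variance equals (\ref{limit}), as we check in Appendix A2. Their mixing assumption has to be read as one on the joint process. Their proof applies it to functions of both series, and Section 4 shows that the conclusion can fail if the series are only mixing separately.

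To carry out the test one also needs an estimator of $\sigma^2$, and the usual one of Newey and West (1987) will do. Form $\hat Z_t$ from $Z_t$ by replacing $b$ and $d$ with $\hat b=\hat C_2/\hat C_4$ and $\hat d=\hat C_3/\hat C_4$. Let $\hat\gamma_k=n^{-1}\sum_{t=L_{xy}+1}^{L_{xy}+n-k}\hat Z_t\hat Z_{t+k}$, and for an integer $h\ge1$ put
\begin{equation}\label{est}
\hat\sigma^2=\frac1{\hat C_2^2}\sum_{|k|<h}\Big(1-\frac{|k|}h\Big)\hat\gamma_{|k|}.
\end{equation}
Appendix A3 shows that $\hat\sigma^2$ is consistent under the assumptions of the theorem if $h\to\infty$ and $h^3/n\to0$. When $\sigma>0$, one may then compare $T_n/\hat\sigma$ with standard normal quantiles.

\section{An Example}

Let $\{X_t\}$ and $\{X_t^*\}$ be independent sequences of independent fair signs $\pm1$, and take $M_x=L_x=L_y=l=1$ and $e=1$. Then $A_t=\ind\{X_{t-1}=X_t\}$, $B_t=\ind\{Y_{t-1}=Y_t\}$ and $D_t=A_{t+1}$.

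First let $Y=X^*$. The $A_t$ and $B_t$ are independent fair Bernoulli variables, so $C_2=1/4$ and $Z_t=A_t(B_t-\frac12)(A_{t+1}-\frac12)$. The factor $B_t-\frac12$ makes the $Z_t$ centred and uncorrelated, and $EZ_t^2=1/32$. Theorem \ref{main} gives $T_n\dto N(0,1/2)$.

Next let $Y=X$. Then $B_t=A_t$, and $T_n=0$ identically.

Finally, choose between these two cases by a single independent toss of a fair coin. The pair is strictly stationary, and each series on its own is i.i.d. At every shift, both cases satisfy $C_1=dC_2$ with the same $d=C_3/C_4$, which depends only on the law of $X$. This relation survives averaging over the coin, so Definition \ref{def} holds. Yet the limit law of $T_n$ is an equal mixture of $N(0,1/2)$ and the point mass at zero, which is not normal. Mixing of each series separately is therefore not enough.

\section{Conclusion and Remarks}

The statistic of Bai et al.\ (2017b) is a rescaled sample covariance, and under the null hypothesis its limit is governed by the single sequence $\{Z_t\}$. Asymptotic normality follows from one estimate for adjacent blocks, and the ten distinct entries of their covariance matrix are replaced by one series.

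Boundedness is only a convenience in Appendix A1. The telescoped terms there are bounded by $|u\xi_s|$ and $|u\xi_t|$. One may therefore replace (\ref{cov}) by the inequality of Davydov (1968),
\[
|\Cov(F,G)|\le K\,\alpha_\xi(t-s)^{\delta/(2+\delta)}\,\|F\|_{2+\delta}\|G\|_{2+\delta},
\]
where $K$ is an absolute constant. The same three steps then prove, without truncation, the version of Ibragimov's theorem with $2+\delta$ moments that Bai et al.\ (2017b) quote. The causality test does not need this extension.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A1: A central limit theorem from adjacent blocks}

\noindent{\bf Definition A1:} For a strictly stationary sequence $\{\xi_t\}$ and an integer $k$, the strong mixing coefficient $\alpha_\xi(k)$ is the supremum of $|P(Q\cap R)-P(Q)P(R)|$ over $Q\in\sigma(\xi_j,\,j\le0)$ and $R\in\sigma(\xi_j,\,j\ge k)$. We allow $k\le0$; in all cases $\alpha_\xi(k)\le1$.

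\medskip
The following statement is due to Ibragimov; see Theorem 18.5.4 of Ibragimov and Linnik (1971). We prove it from the definition.

\medskip
\noindent{\bf Lemma A1:} {\it Let $\{\xi_t\}$ be real and strictly stationary, with $|\xi_t|\le1$, $E\xi_t=0$ and $\sum_{k\ge1}\alpha_\xi(k)<\infty$. Put $S_n=\xi_1+\dots+\xi_n$ and $S_0=0$. Then $v=\sum_{k\in\mathbb Z}E(\xi_0\xi_k)$ converges absolutely, $ES_n^2/n\to v$, and $S_n/\sqrt n\dto N(0,v)$.}

\begin{proof}
{\it Step 1: the variance.} Write $\Cov(F,G)=E(FG)-EF\,EG$, also for complex variables. If $F$ is a function of $(\xi_j)_{j\le s}$, $G$ is a function of $(\xi_j)_{j\ge t}$, and $|F|,|G|\le c$, we have the standard bound
\begin{equation}\label{cov}
|\Cov(F,G)|\le16c^2\alpha_\xi(t-s).
\end{equation}
Indeed, a real $F$ equals $-c+\int_{-c}^c\ind\{F>x\}\,dx$. So for real $F$ and $G$ the covariance is the integral of $P(F>x,G>y)-P(F>x)P(G>y)$ over $[-c,c]^2$, and its modulus is at most $4c^2\alpha_\xi(t-s)$. Splitting into real and imaginary parts gives (\ref{cov}).

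In particular $\sum_k|E(\xi_0\xi_k)|<\infty$, and by dominated convergence
\[
v_p:=\frac{ES_p^2}{p}=\sum_{|k|<p}\Big(1-\frac{|k|}p\Big)E(\xi_0\xi_k)\longrightarrow v\qquad(p\to\infty).
\]

{\it Step 2: adjacent blocks.} Let $\varphi_m(u)=E\,\ex^{\im uS_m}$ for real $u$. For $m\ge0$ and $p\ge1$, telescope the first block from its left end and the second from its right end:
\begin{align*}
\ex^{\im uS_m}&=1+\sum_{s=1}^{m}\big(\ex^{\im u\xi_s}-1\big)\,\ex^{\im uS_{s-1}},\\
\ex^{\im u(S_{m+p}-S_m)}&=1+\sum_{t=m+1}^{m+p}\big(\ex^{\im u\xi_t}-1\big)\,\ex^{\im u(S_{m+p}-S_t)}.
\end{align*}
The term with index $s$ is a function of $(\xi_j)_{j\le s}$, the term with index $t$ is a function of $(\xi_j)_{j\ge t}$, and each has modulus at most $|u|$. By stationarity, the covariance of the two left sides is $\varphi_{m+p}(u)-\varphi_m(u)\varphi_p(u)$. Applying (\ref{cov}) to each pair $(s,t)$ gives
\begin{equation}\label{factor}
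|\varphi_{m+p}(u)-\varphi_m(u)\varphi_p(u)|
\le16u^2\sum_{t=m+1}^{m+p}\sum_{s=1}^m\alpha_\xi(t-s)
\le p\,u^2\varepsilon_p,
\end{equation}
where
\[
\varepsilon_p=\frac{16}p\sum_{j=1}^p\sum_{k\ge j}\alpha_\xi(k).
\]
The tails of a convergent series tend to zero, and so do their averages. Hence $\varepsilon_p\to0$.

{\it Step 3: the limit.} Fix $\lambda\in\mathbb R$ and $p\ge1$. Put $u=\lambda/\sqrt n$ and write $n=qp+r$ with $0\le r<p$. Use (\ref{factor}) for $m=r,r+p,\dots,r+(q-1)p$. Since $|\varphi_p|\le1$, the errors at most add up, and
\[
|\varphi_n(u)-\varphi_r(u)\varphi_p(u)^q|\le qp\,u^2\varepsilon_p\le\lambda^2\varepsilon_p.
\]
Let $n\to\infty$ with $p$ fixed. Then $|\varphi_r(u)-1|\le p|u|\to0$. Taylor's formula gives $\varphi_p(u)=1-\lambda^2pv_p/(2n)+o(1/n)$, and $qp/n\to1$, so $\varphi_p(u)^q\to\ex^{-\lambda^2v_p/2}$. Therefore
\[
\limsup_{n\to\infty}\big|\varphi_n(\lambda/\sqrt n)-\ex^{-\lambda^2v/2}\big|
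\le\lambda^2\varepsilon_p+\big|\ex^{-\lambda^2v_p/2}-\ex^{-\lambda^2v/2}\big|.
\]
The right side tends to zero as $p\to\infty$, and L\'evy's continuity theorem finishes the proof.
\end{proof}

\subsection*{A2: Proof of Theorem \ref{main}}

Under $H_0$, each of the sequences
\[
Z_t,\qquad U_t,\qquad V_t,\qquad A_tB_t-C_2,\qquad A_t-C_4
\]
is centred and bounded by $1$. Each is a fixed function of the observations at times $t-L_{xy},\dots,t-L_{xy}+w$. It is thus strictly stationary, with $k$th mixing coefficient at most $\alpha(k-w)$, which is summable over $k\ge1$. Lemma A1 gives the absolute convergence in (\ref{limit}), together with
\[
\sqrt n\,\bar Z\dto N(0,C_2^2\sigma^2),\qquad
\bar U,\ \bar V,\ \hat C_2-C_2,\ \hat C_4-C_4=O_P(n^{-1/2}).
\]
Since $C_4\ge C_2>0$, identity (\ref{identity}) holds with probability tending to one, and its second term is $O_P(n^{-1/2})$. Slutsky's lemma yields $T_n\dto N(0,\sigma^2)$. \qed

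\medskip
\noindent{\bf Remark:} Bai et al.\ (2017b) give the variance as the limiting value of $\nabla'\Sigma_n\nabla$, where $\Sigma_n$ is the covariance matrix of $\sqrt n(\hat C_1,\hat C_2,\hat C_3,\hat C_4)'$ and
\[
\nabla=\big(1/C_2,\ -C_1/C_2^2,\ -1/C_4,\ C_3/C_4^2\big)'.
\]
Under $H_0$ we have $C_2\nabla=(1,-d,-b,bd)'$, the vector of coefficients in (\ref{expand}). Hence $\nabla'\Sigma_n\nabla=n\Var(\bar Z)/C_2^2\to\sigma^2$, and the two variances agree.

\subsection*{A3: Consistency of the variance estimator}

This part is not used in the proof of the theorem. Work on the event $\hat C_2>0$. For every $t$,
\[
|\hat Z_t-Z_t|\le\Delta:=|\hat b-b|+|\hat d-d|=\frac{|\bar U|+|\bar V|}{\hat C_4}=O_P(n^{-1/2}).
\]
For $0\le k<h$, let $g_k$ be the average of $Z_tZ_{t+k}$ over all $n$ values of $t$. Then $Eg_k=E(Z_0Z_k)$ and $|\hat\gamma_k-g_k|\le2\Delta+h/n$. The sequence $\{Z_tZ_{t+k}\}$ has $j$th mixing coefficient at most $\alpha(j-w-k)$. Inequality (\ref{cov}), which does not require centring, gives
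\[
n\Var(g_k)\le1+32\sum_{j\ge1}\alpha(j-w-k)=O(h)
\]
uniformly in $k<h$. So $E\sum_{0\le k<h}|g_k-Eg_k|=O(h\sqrt{h/n})$. With $v_h$ defined as in Step 1 for the sequence $\{Z_t\}$, formula (\ref{est}) becomes
\[
\hat C_2^2\hat\sigma^2=v_h+O_P\Big(\frac h{\sqrt n}+\frac{h^2}n+\sqrt{\frac{h^3}n}\Big).
\]
If $h\to\infty$ and $h^3/n\to0$, the right side tends to $C_2^2\sigma^2$ in probability. Hence $\hat\sigma^2\to\sigma^2$ in probability. \qed

\begin{thebibliography}{99}

\bibitem{AO} I. Arab, P.E. Oliveira, Asymptotic results for certain weak dependent random variables, arXiv:1702.01092 (2017).

\bibitem{BB} E.G. Baek, W.A. Brock, A general test for nonlinear Granger causality: bivariate model, working paper, Korea Development Institute and University of Wisconsin-Madison (1992).

\bibitem{B10} Z.D. Bai, W.K. Wong, B.Z. Zhang, Multivariate linear and nonlinear causality tests, Mathematics and Computers in Simulation 81 (2010) 5--17.

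\bibitem{B17a} Z.D. Bai, Y.C. Hui, Z.H. Lv, W.K. Wong, Z.Z. Zhu, The Hiemstra-Jones test revisited, arXiv:1701.03992 (2017a).

\bibitem{B17b} Z.D. Bai, Y.C. Hui, Z.H. Lv, W.K. Wong, S.R. Zheng, Z.Z. Zhu, A new test of multivariate nonlinear causality, arXiv:1703.01102 (2017b).

\bibitem{Bo} E. Bolthausen, On the central limit theorem for stationary mixing random fields, Annals of Probability 10 (1982) 1047--1050.

\bibitem{Da} Yu.A. Davydov, Convergence of distributions generated by stationary stochastic processes, Theory of Probability and its Applications 13 (1968) 691--696.

\bibitem{DP05} C. Diks, V. Panchenko, A note on the Hiemstra-Jones test for Granger non-causality, Studies in Nonlinear Dynamics and Econometrics 9(2) (2005), Article 4.

\bibitem{DP06} C. Diks, V. Panchenko, A new statistic and practical guidelines for nonparametric Granger causality testing, Journal of Economic Dynamics and Control 30 (2006) 1647--1669.

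\bibitem{Go} M.I. Gordin, The central limit theorem for stationary processes, Soviet Mathematics Doklady 10 (1969) 1174--1176.

\bibitem{Gr} C.W.J. Granger, Investigating causal relations by econometric models and cross-spectral methods, Econometrica 37 (1969) 424--438.

\bibitem{HJ} C. Hiemstra, J.D. Jones, Testing for linear and nonlinear Granger causality in the stock price-volume relation, Journal of Finance 49 (1994) 1639--1664.

\bibitem{Ib} I.A. Ibragimov, Some limit theorems for stationary processes, Theory of Probability and its Applications 7 (1962) 349--382.

\bibitem{IL} I.A. Ibragimov, Yu.V. Linnik, Independent and Stationary Sequences of Random Variables, Wolters-Noordhoff, Groningen (1971).

\bibitem{NP} M.H. Neumann, E. Paparoditis, Goodness-of-fit tests for Markovian time series models: central limit theory and bootstrap approximations, arXiv:0803.0835 (2008).

\bibitem{NW} W.K. Newey, K.D. West, A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix, Econometrica 55 (1987) 703--708.

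\bibitem{Ne} C.M. Newman, Normal fluctuations and the FKG inequalities, Communications in Mathematical Physics 74 (1980) 119--128.

\bibitem{Ri} E. Rio, About the Lindeberg method for strongly mixing sequences, ESAIM: Probability and Statistics 1 (1995) 35--61.

\end{thebibliography}

\end{document}
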